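\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Gn}{\mathbb{G}_n}
\newcommand{\En}{\mathbb{E}_n}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Sh}{\hat\Sigma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\op}{\mathrm{op}}

\title{\scshape Efficiency Bounds\\ for High-Dimensional DML}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

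\begin{abstract}
The simultaneous confidence band of debiased machine learning (DML) has approximately correct coverage even for very many parameters. This paper determines when it is also as short as possible. Suppose the distribution of the data is known up to an error $R$ somewhat smaller than $n^{-1/4}$. The DML band is minimax to first order if a submodel of dimension $o(nR^2)$ accounts for the expected maximum of the limiting Gaussian vector. Conversely, if no submodel of dimension $(nR^2)^{1+a}$ does so, for some $a>0$, then an explicit shrinkage estimator has a band that is shorter by a fixed factor. Both statements follow from finite-sample bounds that allow arbitrary correlation and more parameters than observations. In a regression with normal errors, the criterion holds for every continuum of linear functionals, with no entropy condition, and the shorter band can be made valid without knowledge of $R$.
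\end{abstract}

\section{Introduction}

There are two standard reasons to estimate a causal parameter by DML \citep{dml}. Its confidence interval is valid, and it attains the semiparametric efficiency bound. Applications often involve many parameters at once, such as the effects of many treatments or the values of many policies. One then reports the sup-$t$ band $\times_{j=1}^p[\hat\theta_j\mp c_\alpha\sigma_j/\sqrt n]$.

The first reason is known to survive in high dimensions. \citet{qm} bounds the error of the Gaussian approximation behind this band in finite samples, for many functionals and for continua. The underlying central limit theorem is now available at nearly the parametric rate for any covariance matrix \citep{cckk,lm}. This paper is about the second reason: can any valid band be appreciably shorter?

For a fixed number of parameters, or a fixed Donsker class, the local asymptotic minimax theorem says no (\citealp{hajek}; \citealp[Section 3.11]{vw}). It considers neighborhoods of radius $r/\sqrt n$, with $r\to\infty$ arbitrarily slowly. In high dimensions the radius matters. The natural choice for DML is $r=\sqrt nR$, where $R$ is the error of the first stage.

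Our answer involves one sequence of numbers. Let $w$ be the expected maximum of the limiting Gaussian vector, so that $c_\alpha=w+O(1)$. Let $w_k$ be the largest value that this expectation takes in a $k$-dimensional submodel. As $w\to\infty$, we show that
\[
\frac{w_k}{w}\to1\text{ for some }k=o(r^2)
\ \Longrightarrow\ \text{DML is efficient}
\ \Longrightarrow\ \frac{w_{\lceil r^{2+a}\rceil}}{w}\to1\text{ for all }a>0 .
\]
The first implication is a finite-sample version of the classical theorem. The second is the main contribution. It says that the classical argument through a least favorable parametric submodel is, up to an arbitrarily small power of the dimension, the only way for DML to be efficient. Its proof constructs a better estimator for every family of scores that fails the condition. One consequence is that the eigenvalue condition under which \citet{qm} obtains his fastest rates makes the band inefficient once $p$ exceeds a fixed power of $n$.

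Existing optimality results for DML concern other questions. \citet{bkw} and \citet{js} show that the product of nuisance errors is unavoidable in structure-agnostic models, while \citet{gu} improve that remainder under further assumptions on the learners. Here the remainder is negligible, and it is the leading term that can be improved. \citet{jv} give efficiency bounds for low-dimensional targets in high-dimensional models. Optimal widths for high-dimensional means are also the subject of the recent preprint arXiv:2612.47154.

Our converse is a relative of the phenomenon of \citet{stein}. Gains from shrinkage are well understood for Euclidean and $\ell_q$ losses \citep{hc,dj,baraud}, where the geometry is explicit. For general norms, the Gaussian width gives the minimax error when the mean is unrestricted \citep[e.g.,][]{dl}, and \citet{jn} obtain near-optimality up to logarithmic factors for classes of restricted problems. Efficiency is a question about the leading constant, and we know of no earlier criterion for it that covers arbitrary correlation. The new tool is Lemma \ref{lem:key}: a contraction of a Gaussian vector that has small total variance can retain the full Gaussian width only if a low-rank linear projection does.

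Section \ref{sec:many} treats many functionals under i.i.d.\ sampling. Section \ref{sec:cont} treats arbitrary continua under normal errors.

\paragraph{Notation} For vectors, $\|x\|$ is the maximum norm, $|x|$ the Euclidean norm and $|x|_1$ the $\ell_1$ norm. For functions, $\|f\|_2$ is the $L^2$ norm. Sample averages are written $\En$, and $\Gn=\sqrt n(\En-\E)$. The letter $\xi$ denotes a standard Gaussian vector, $\preceq$ is the positive semidefinite order, and projections are orthogonal. We fix $\alpha\in(0,1/2]$ and put $L=\log(2pn)$. Constants $c,C>0$ depend at most on $\alpha$ and may change between lines.

\section{Many Linear Functionals}\label{sec:many}

We observe $n$ i.i.d.\ copies of $Z=(Y,W)\sim P$. The targets are $\theta_j(P)=\E_P[m_j(W,\gamma_P)]$, $j=1,\dots,p$, where $\gamma_P$ is the regression of $Y$ on $W$ and $m_j$ is linear in it. Fix a reference law $P_0$, with regression $\gamma_0$ and Riesz representers $\alpha_{0j}$. The standardized oracle scores are
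\[
\psi_j(Z)=\{m_j(W,\gamma_0)+\alpha_{0j}(W)(Y-\gamma_0(W))-\theta_j(P_0)\}/\sigma_j .
\]
For $r\ge1$, consider the neighborhood
\[
\mathcal P(r)=\{P:\ 1/2\le dP/dP_0\le2,\ \|dP/dP_0-1\|_{2}\le r/\sqrt n\},
\]
with the norm taken under $P_0$. Let $\ell^*(r)$ be the infimum of all $\ell$ for which some estimator $\check\theta$ satisfies
\[
\inf_{P\in\mathcal P(r)}\PP_P\big(|\check\theta_j-\theta_j(P)|\le\ell\sigma_j/\sqrt n\text{ for all }j\big)\ge1-\alpha .
\]

\begin{assumption}[Scores and linearization]\label{ass:local}
For all $j$, $\E_{P_0}\psi_j=0$, $\E_{P_0}\psi_j^2=1$ and $|\psi_j|\le b$. Moreover,
$\sqrt n\,|\{\theta_j(P)-\theta_j(P_0)\}/\sigma_j-\E_P\psi_j|\le1$ for all $P\in\mathcal P(r)$.
\end{assumption}

By double robustness, the last expression is the usual $\sqrt n$ times a product of nuisance errors. For average treatment effects with bounded outcomes and overlap, it is $O(r^2/\sqrt n)$. Theorem \ref{thm:main} uses nothing about $\theta$ beyond this assumption, so it also covers nonlinear functionals.

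Let $G\sim N(0,\Sigma)$, where $\Sigma=\E_{P_0}\psi\psi'$, and let $c_\alpha$ be the $(1-\alpha)$-quantile of $\|G\|$. Define
\begin{equation}\label{eq:wk}
w=\E\|G\|,\qquad
w_k=\sup\{\E\|\tilde G\|:\ \tilde G\sim N(0,\tilde\Sigma),\ \tilde\Sigma\preceq\Sigma,\ \operatorname{rank}\tilde\Sigma\le k\}.
\end{equation}
Gaussian concentration gives $|c_\alpha-w|\le C$. Every admissible $\tilde\Sigma$ is dominated by $\Sigma^{1/2}\Pi\Sigma^{1/2}$ for a projection $\Pi$ of rank at most $k$. Hence $w_k$ is also the largest expected maximum obtained by projecting the scores on a $k$-dimensional space. The projected scores are the efficient influence functions of the submodel with that tangent space.

We call $(k,\delta,\epsilon)$ a \emph{gap} if $k$ is an integer, $\delta,\epsilon\in(0,1]$, and
\begin{equation}\label{eq:gap}
w_k\le(1-\delta)w,\qquad \log k\ge\frac{3456}{\epsilon\delta^2}.
\qquad\text{We then set }\ \eta=\frac{\epsilon\delta^3}{13824}.
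\end{equation}

\begin{theorem}\label{thm:main}
Suppose Assumption \ref{ass:local} holds and $r^2b^2L^4\le c\sqrt n$, for a small enough constant $c$.
\begin{enumerate}[(i)]
\item For every integer $1\le k\le r^2$, \ $\ell^*(r)\ge(1+100k/r^2)^{-1/2}\,w_k-6$.
\item If $(k,\delta,\epsilon)$ is a gap and $k^{1-\epsilon}\ge36r^2L$, then $\ell^*(r)\le(1-\eta^2/4)\,w+C$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:main}. For (i), we put a Gaussian prior on a $k$-dimensional exponential family and show that the posterior is nearly Gaussian. Part (ii) is attained by the estimator of Theorem \ref{thm:est} below.
\end{proof}

Along a sequence of problems, call the DML band \emph{efficient} if $\liminf\ell^*(r)/c_\alpha\ge1$. In the next two corollaries, Assumption \ref{ass:local} holds and $r^2b^2L^4=o(\sqrt n)$. Apart from the factors $b$ and $L$, this is the familiar requirement $R=o(n^{-1/4})$.

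\begin{corollary}[Criterion for efficiency]
Suppose $w\to\infty$, $r\to\infty$ and $L=r^{o(1)}$. If $w_k/w\to1$ for some $k=o(r^2)$, the DML band is efficient. If it is efficient, then $w_{\lceil r^{2+a}\rceil}/w\to1$ for every $a>0$.
\end{corollary}
\begin{proof}
The first claim is immediate from (i). If the conclusion of the second fails, then $w_k\le(1-\delta)w$ along a subsequence, for $k=\lceil r^{2+a}\rceil$ and a fixed $\delta$. Apply (ii) with $(2+a)(1-\epsilon)>2$.
\end{proof}

\begin{corollary}[The eigenvalue condition]\label{cor:eig}
Suppose $p\to\infty$ and $\Sigma\succeq\lambda_{\min}I$ for a fixed $\lambda_{\min}>0$. The DML band is efficient if $r^2\ge p^{1-o(1)}$. It is inefficient if $r^2L\le p^{\lambda_{\min}-a}$ for a fixed $a>0$, and in particular whenever $p^{\lambda_{\min}-a}\ge\sqrt n$.
\end{corollary}
\begin{proof}
Anderson's inequality gives $w\ge(1-o(1))\sqrt{2\lambda_{\min}\log p}$. Splitting the coordinates into groups of size at most $k$ and using concentration gives $w\le w_k+\sqrt{2\log\lceil p/k\rceil}$. The first claim follows with $k=\lfloor r^2/\log p\rfloor$.

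For the second, take $\tilde\Sigma$ as in \eqref{eq:wk}. The matrix $\Sigma-\tilde\Sigma\succeq0$ has at least $p-k$ eigenvalues of size $\lambda_{\min}$ or more. It therefore dominates $\lambda_{\min}(I-\Pi)$ for a projection $\Pi$ of rank at most $k$. All but $8k$ indices have $\Pi_{jj}\le1/8$. If $d$ is a difference of two distinct signed coordinate vectors with such indices, then $d'(\Sigma-\tilde\Sigma)d\ge3\lambda_{\min}/2$ and $d'\Sigma d\le4$. Thus $d'\tilde\Sigma d\le(1-3\lambda_{\min}/8)d'\Sigma d$. The Sudakov--Fernique inequality and concentration yield
\[
w_k\le\max\{(1-3\lambda_{\min}/16)w,\ \sqrt{2\log(16k)}\}+2 .
\]
So $k=\lceil p^{\lambda_{\min}-a/2}\rceil$ gives a gap with fixed $\delta$ and $\epsilon$, to which (ii) applies.
\end{proof}

We now describe the estimator behind (ii). It needs no reference law. It takes the DML estimator $\hat\theta$ and its standardized debiasing term $X$, and removes part of that term. We condition on an auxiliary sample, which supplies the nuisance estimates, the scales $\sigma_j$ and two covariance estimates.

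\begin{assumption}[Debiasing term]\label{ass:est}
For centered functions $u,v$ with values in $\RR^p$, fixed vectors $\mu,\varrho$, and numbers $b\ge1$ and $\lambda\ge r^2\vee1$:
\begin{enumerate}[(i)]
\item (Expansion) $\sqrt n(\hat\theta_j-\theta_j)/\sigma_j=\Gn[u_j+v_j]+\varrho_j$, and $X=\mu+\Gn[v]$ is observed.
\item (Moments) $\|u\|\vee\|v\|\le b$, and $\Sigma^u=\Var u$ and $\Sigma=\Var v$ satisfy $\Sigma^u_{jj}+\Sigma_{jj}\le1$.
\item (First stage) $|q'\mu|\le r(q'\Sigma q)^{1/2}$ for all $q$, and $|\E u_jv_l|\le br/\sqrt n$ for all $j,l$.
\item (Covariance estimates) $\Sh^u,\Sh\succeq0$ are within $1/(\lambda L)$ of $\Sigma^u,\Sigma$ in every entry.
\end{enumerate}
\end{assumption}

\begin{example}[Many treatments or policies]\label{ex:dml}
Let $\gamma_0$ be the true regression, $\hat\theta_j=\En[m_j(W,\hat\gamma)+\hat\alpha_j(W)(Y-\hat\gamma(W))]$ and $X_j=\sqrt n\,\En[\hat\alpha_j(Y-\hat\gamma)]/\sigma_j$. Take for $u_j$ and $v_j$ the centered versions of $m_j(W,\hat\gamma)/\sigma_j$ and $\hat\alpha_j(Y-\hat\gamma)/\sigma_j$. Then
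\[
|\varrho_j|\le\sqrt n\|\hat\alpha_j-\alpha_{0j}\|_2\|\hat\gamma-\gamma_0\|_2/\sigma_j,
\qquad \mu_j=\sqrt n\,\E[\hat\alpha_j(\gamma_0-\hat\gamma)]/\sigma_j .
\]
If $\Var(Y\mid W)\ge\underline\sigma^2$, then $q'\Sigma q\ge\underline\sigma^2\|\sum_jq_j\hat\alpha_j/\sigma_j\|_2^2$. Cauchy--Schwarz now gives (iii) with $r=\sqrt n\|\hat\gamma-\gamma_0\|_2/\underline\sigma$. So (iii) asks only for a mean-square rate for the regression. The law of $W$ need not be estimated.
\end{example}

In this setting, define $w$ and $w_k$ by \eqref{eq:wk} after adding an independent $U\sim N(0,\Sigma^u)$ to both $G$ and $\tilde G$. Given a gap, put $h=\eta/2$ and $t=h/(1-h)$, and let
\[
F(x)=\frac1L\log\sum_{j=1}^p(e^{Lx_j}+e^{-Lx_j}),\qquad
\Psi(x)=\frac1t\,\E F(G^*+tx),\qquad G^*\sim N(0,\Sh^u+\Sh).
\]
Let $g(y)=y-\Sh^{1/2}x$, where $x$ minimizes the strongly convex function $\Psi(y-\Sh^{1/2}x)+|x|^2/(2\lambda)$. The estimator is
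\[
\check\theta_j=\hat\theta_j-h\,\sigma_j\,g_j(X)/\sqrt n .
\]

\begin{theorem}\label{thm:est}
Suppose Assumption \ref{ass:est} holds, $(k,\delta,\epsilon)$ is a gap, and $k^{1-\epsilon}\ge18\lambda L$. Then for all $x>0$,
\[
\PP\Big(\max_j\frac{\sqrt n|\check\theta_j-\theta_j|}{\sigma_j}>(1-\eta^2/4)w+\|\varrho\|+C+x\Big)\le e^{-x^2/2}+\frac{C\lambda b^2L^4}{\sqrt n}.
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:est}. The idea is as follows. Shrinkage introduces a bias $h\E g(X)$. The function $\Psi$ is chosen so that this bias costs no more than independent noise would, which is $h^2w$. In exchange, a fraction $h$ of the noise passes through a contraction with small total variance. By Lemma \ref{lem:key}, this saves $h\eta w$. A Lindeberg argument carries the calculation from Gaussian to i.i.d.\ data.
\end{proof}

\begin{remark}[On the size of the gain]
What matters for the criterion is that $\eta$ does not depend on $n$, $p$ or the correlations. Its numerical value is very small. The theorems locate the boundary of efficiency, and do not identify the best constant beyond it.
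\end{remark}

\section{Continua of Functionals}\label{sec:cont}

With normal errors, all restrictions on the number of functionals and on $r$ disappear. Suppose $Y_i=\gamma_0(W_i)+\xi_i$, and condition on the distinct points $W_1,\dots,W_n$ and on the auxiliary sample. The residuals $Y_i-\hat\gamma(W_i)$ form a vector
\[
V=\mu+\xi\in\RR^n,\qquad |\mu|^2=n\En(\gamma_0-\hat\gamma)^2 .
\]
Let $\U$ be any index set. Put $\sigma_u^2=\En\hat\alpha_u^2>0$, and let $t_u$ be the unit vector with entries $\hat\alpha_u(W_i)/(\sigma_u\sqrt n)$. The DML estimator is $\En m_u(W,\hat\gamma)+\sigma_ut_u'V/\sqrt n$. We take its conditional mean as the target. This differs from $\En m_u(W,\gamma_0)$ by the remainder that DML theory requires to be negligible.

The problem is then to cover $(t_u'\mu)_{u\in\U}$. Let $\ell^*(r)$ be the minimax half-width at level $1-\alpha$ over $|\mu|\le r$, and put
\[
\|x\|_\U=\sup_u|t_u'x|,\qquad w=\E\|\xi\|_\U,\qquad w_k=\sup_{\operatorname{rank}\Pi\le k}\E\|\Pi\xi\|_\U .
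\]
The DML band is $t_u'V\mp c_\alpha$, where $c_\alpha$ is the $(1-\alpha)$-quantile of $\|\xi\|_\U$. Given a gap, take $h$ and $t$ as before. Let $g$ be the Euclidean nearest-point map onto the closed convex set
\[
K=\{y:\ \E\|\xi+ty\|_\U\le\sqrt{1+t^2}\,w+2\}.
\]
For $x>0$, the \emph{short band} is $t_u'(V-hg(V))\mp\{(1-\eta^2/4)w+7+x\}$.

\begin{theorem}\label{thm:cont}
For every $k\ge1$ and $r>0$, $\ell^*(r)\ge(1+4k/r^2)^{-1/2}w_k-2$. If $(k,\delta,\epsilon)$ is a gap and $k^{1-\epsilon}\ge2(r+3+2x)^2$, then:
\begin{enumerate}[(i)]
\item The short band has coverage at least $1-e^{-x^2/2}$ whenever $|\mu|\le r$.
\item Report the short band if $\operatorname{dist}(V,K)\le r+2+x$, and the DML band otherwise. This rule has coverage at least $1-\alpha-e^{-x^2/2}$ for every $\mu\in\RR^n$. When $|\mu|\le r$, it reports the short band with probability at least $1-e^{-x^2/2}$.
\end{enumerate}
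\end{theorem}
\begin{proof}
See Appendix \ref{app:cont}. The set $K$ plays the role of $\Psi$. Part (ii) is possible because the variance in Lemma \ref{lem:key} is controlled by the observable quantity $\operatorname{dist}(V,K)$.
\end{proof}

\begin{remark}[On entropy conditions]
The quantities that govern coverage do not govern efficiency. A family of $p$ orthonormal vectors $t_u$ and the unit sphere of a space of dimension $\lceil2\log p\rceil$ have asymptotically the same critical value. Their entropies at any fixed small scale are comparable. The first family has its efficiency threshold at $r^2=p^{1+o(1)}$, by the calculation in Corollary \ref{cor:eig}. The second is efficient as soon as $r^2/\log p\to\infty$.
\end{remark}

\section{Conclusions}

In high dimensions, a valid DML band built from efficient scores need not be efficient. What decides the matter is whether about $nR^2$ directions account for the Gaussian width of the scores. When they do not, the accuracy already assumed of the first stage can be used to shorten the band.

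The criterion leaves open dimensions between $r^2$ and $r^{2+o(1)}$, as well as the exact minimax constant on the inefficient side. Our lower bound under i.i.d.\ sampling also localizes the whole law. When only the regression is localized, as in Example \ref{ex:dml}, and the plug-in noise $u$ is not negligible, Theorem \ref{thm:est} gives a sufficient condition for improvement that we have not shown to be necessary.

\begin{thebibliography}{99}\small
\bibitem[Bakry et~al.(2014)]{bgl} Bakry, D., Gentil, I., Ledoux, M. (2014). \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer.
\bibitem[Balakrishnan et~al.(2023)]{bkw} Balakrishnan, S., Kennedy, E., Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.
\bibitem[Baraud(2004)]{baraud} Baraud, Y. (2004). Confidence balls in Gaussian regression. \emph{Ann. Statist.} 32.
\bibitem[Chatterjee(2006)]{chat} Chatterjee, S. (2006). A generalization of the Lindeberg principle. \emph{Ann. Probab.} 34.
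\bibitem[Chen and Tropp(2014)]{ct} Chen, R., Tropp, J. (2014). Subadditivity of matrix $\varphi$-entropy and concentration of random matrices. \emph{Electron. J. Probab.} 19.
\bibitem[Chernozhukov et~al.(2018)]{dml} Chernozhukov, V., et al. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econom. J.} 21.
\bibitem[Chernozhukov et~al.(2026)]{cckk} Chernozhukov, V., Chetverikov, D., Kato, K., Koike, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.
\bibitem[Depersin and Lecu\'e(2022)]{dl} Depersin, J., Lecu\'e, G. (2022). Optimal robust mean and location estimation via convex programs with respect to any pseudo-norms. \emph{Probab. Theory Related Fields} 183.
\bibitem[Donoho and Johnstone(1994)]{dj} Donoho, D., Johnstone, I. (1994). Minimax risk over $\ell_p$-balls for $\ell_q$-error. \emph{Probab. Theory Related Fields} 99.
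\bibitem[Gozlan and Juillet(2020)]{gj} Gozlan, N., Juillet, N. (2020). On a mixture of Brenier and Strassen theorems. \emph{Proc. Lond. Math. Soc.} 120.
\bibitem[Gu et~al.(2026)]{gu} Gu, Y., Yin, Q., Cai, T., Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.
\bibitem[H\'ajek(1972)]{hajek} H\'ajek, J. (1972). Local asymptotic minimax and admissibility in estimation. \emph{Proc. Sixth Berkeley Symp.} 1.
\bibitem[Hwang and Casella(1982)]{hc} Hwang, J., Casella, G. (1982). Minimax confidence sets for the mean of a multivariate normal distribution. \emph{Ann. Statist.} 10.
\bibitem[Jankov\'a and van de Geer(2018)]{jv} Jankov\'a, J., van de Geer, S. (2018). Semiparametric efficiency bounds for high-dimensional models. \emph{Ann. Statist.} 46.
\bibitem[Jin and Syrgkanis(2024)]{js} Jin, J., Syrgkanis, V. (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264.
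\bibitem[Juditsky and Nemirovski(2020)]{jn} Juditsky, A., Nemirovski, A. (2020). On polyhedral estimation of signals via indirect observations. \emph{Electron. J. Stat.} 14.
\bibitem[Kasprzak et~al.(2022)]{kgb} Kasprzak, M., Giordano, R., Broderick, T. (2022). How good is your Laplace approximation of the Bayesian posterior? arXiv:2209.14992.
\bibitem[Lieb(1973)]{lieb} Lieb, E. (1973). Convex trace functions and the Wigner--Yanase--Dyson conjecture. \emph{Adv. Math.} 11.
\bibitem[Lopes and Masini(2026)]{lm} Lopes, M., Masini, R. (2026). High-dimensional Gaussian and bootstrap approximation: near $1/\sqrt n$ rates with general covariance. arXiv:2611.17923.
\bibitem[Pisier(1986)]{pisier} Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. \emph{Lecture Notes in Math.} 1206.
\bibitem[Quintas-Mart\'inez(2022)]{qm} Quintas-Mart\'inez, V. (2022). Finite-sample guarantees for high-dimensional DML. arXiv:2206.07386.
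\bibitem[Stein(1956)]{stein} Stein, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. \emph{Proc. Third Berkeley Symp.} 1.
\bibitem[van der Vaart and Wellner(1996)]{vw} van der Vaart, A., Wellner, J. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\paragraph{A bounded submodel} Write $\E_0=\E_{P_0}$. Let $\phi^0=(\phi^0_1,\dots,\phi^0_k)'$ be centered and orthonormal, and put $T^0=\E_0\psi\phi^{0\prime}$. The supremum of $\E\|T^0\xi\|$ over such systems is $w_k$. (If $k$ exceeds the rank of $\Sigma$, replace it by that rank, which only strengthens the claim.)

The event $A=\{|\phi^0|^2>kb^2L\}$ has probability at most $1/(b^2L)$. Let $\phi$ be $\phi^01_{A^c}$ minus its mean, and put $\Omega=\E_0\phi\phi'$ and $T=\E_0\psi\phi'$. Then $|\phi|\le2b\sqrt{kL}$ and $\Omega\preceq I$. By Bessel's inequality, the rows of $T$ have length at most $1$, and those of $T-T^0$ at most $\max_j\|\psi_j1_A\|_2\le L^{-1/2}$. Hence $\E\|T\xi\|\ge\E\|T^0\xi\|-\sqrt2$.

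For $a\in\RR^k$, set
\[
x_a=a'\phi/\sqrt n,\qquad dP_a/dP_0=e^{x_a}/\E_0e^{x_a}=1+x_a+\rho_a .
\]
Since $\E_0e^{x_a}\ge1$, we have $\|\rho_a\|_2\le(2+\|x_a\|_2)\|e^{x_a}-1-x_a\|_2$. Take the prior $a\sim N(0,\tau^2I)$ with $\tau^2=r^2/(100k)$. At each sample point, $x_a$ is then Gaussian with variance at most $r^2b^2L/n\le1$. Cauchy--Schwarz and Fubini give
\begin{equation}\label{eq:rho}
n\E\|\rho_a\|_2^2\le C(r^2b^2L)^2/n\le Cc^2 .
\end{equation}
If $|a|\le r/2$ and $\sqrt n\|\rho_a\|_2\le1/2$, then $|x_a|\le r^2b\sqrt{L/n}\le c$, and so $P_a\in\mathcal P(r)$. For small $c$, this event has prior probability at least $0.9$.

\paragraph{The posterior} We bound the distance from the posterior to a Gaussian law through Fisher information, as in \citet{kgb}. Give the statistician the extra observation $(I-\Omega)^{1/2}a$ plus independent standard Gaussian noise. Put $\kappa=1+\tau^{-2}$. The gradient of the log posterior density is
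\[
-\kappa(a-m)-\sqrt n\,\E_0[\phi\rho_a],
\]
where $m$ depends only on the observations. The last term has length at most $\sqrt n\|\rho_a\|_2$. By Lemma \ref{lem:facts}(iv) and \eqref{eq:rho}, on an enlarged space we can write $a=m+\kappa^{-1/2}\xi+e$, with $\xi$ independent of the observations and $\E|e|^2\le Cc^2$.

Also $\sqrt n\E_{P_a}\psi=Ta+\sqrt n\E_0[\psi\rho_a]$. Therefore, with probability at least $0.8$, $P_a\in\mathcal P(r)$ and the standardized target is within $2$ of $Tm+\kappa^{-1/2}T\xi$ in maximum norm.

Suppose a band of half-width $\ell$ has coverage at least $1/2$ on $\mathcal P(r)$. Then with probability at least $1/4$, $\kappa^{-1/2}T\xi$ is within $\ell+2$ of a function of the observations. Anderson's inequality gives $\PP(\kappa^{-1/2}\|T\xi\|\le\ell+2)\ge1/4$. Concentration gives $\ell+2\ge\kappa^{-1/2}(\E\|T\xi\|-2)$. This proves (i).

\paragraph{The upper bound} Fix $P\in\mathcal P(r)$, with density $1+s$. Reserve $\lceil n/L\rceil$ observations as the auxiliary sample, and let $\bar\psi$ be the average of $\psi$ over the other $n'$. We apply Theorem \ref{thm:est} with
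\[
\hat\theta_j=\theta_j(P_0)+\sigma_j\bar\psi_j,\quad X=\sqrt{n'/2}\,\bar\psi,\quad u=0,\quad v=(\psi-\E_P\psi)/\sqrt2,\quad\lambda=2r^2,
\]
and with $\sqrt2\sigma_j$, $2b$ and $\sqrt2r$ in place of $\sigma_j$, $b$ and $r$.

Parts (i) and (ii) of Assumption \ref{ass:est} hold with $\|\varrho\|\le1$. For (iii), $|q'\mu|=\sqrt{n'}|\E_0[s\,q'v]|\le\sqrt2r(\E_P(q'v)^2)^{1/2}$. For (iv), Bernstein's inequality shows that, with probability at least $1-1/n$, the auxiliary sample covariance has entrywise error at most $C(bL/\sqrt n+b^2L^2/n)\le1/(\lambda L)$.

The functions $\sqrt{1+s}\,(\psi_j-\E_P\psi_j)$ have Gram matrix $\Var_P\psi$ in $L^2(P_0)$, and lie within $2br/\sqrt n$ of the $\psi_j$. So $w$ and $w_k$ change by at most $2br\sqrt{2L/n}\le1$ between $P_0$ and $P$. Under $P$ we thus have $w_k\le(1-\delta)w+2$. This is all that the proof of Theorem \ref{thm:est} uses, through Lemma \ref{lem:key}. Take $e^{-x^2/2}=\alpha/2$ and $c$ small. Since $w\sqrt{n/n'}\le w+C$, part (ii) follows. \qed

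\subsection{Proof of Theorem \ref{thm:est}}\label{app:est}

Put $\zeta=\lambda b^2L^4/\sqrt n$. We may assume $\zeta\le1$ and $L\ge1$. Apart from $\varrho$, the standardized error is
\[
\mathcal E=\Gn[u+v]-hg(\mu+\Gn v).
\]
The function $\Psi$ is smooth, even and convex, with $|\nabla\Psi|_1\le1$. Also $\|x\|\le F(x)\le\|x\|+1$. The first-order condition defining $g=g(y)$ is
\begin{equation}\label{eq:foc}
g+\lambda\Sh q=y,\qquad q=\nabla\Psi(g).
\end{equation}
The map $g$ is smooth by the implicit function theorem.

\paragraph{Derivatives of $g$} Given $G^*$, draw a signed index $I$ with probabilities proportional to the summands in $F(G^*+tg)$. For a vector $a$, let $a(I)$ be the corresponding signed coordinate, and $\bar a=a(I)-\E[a(I)\mid G^*]$. Write $\langle\cdot\rangle$ for the average over $(G^*,I)$. The $m$-th derivative of $\Psi$ at $g$ is $(tL)^{m-1}$ times the average of the $m$-th conditional cumulant.

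Let $H=\nabla^2\Psi(g)$ and $|a|_H^2=a'Ha=tL\langle\bar a^2\rangle\le L\|a\|^2$. Expanding cumulants in central moments gives, for $3\le m\le5$,
\begin{equation}\label{eq:cum}
|\nabla^m\Psi[a_1,\dots,a_m]|\le CL^{m-2}\|a_1\|\cdots\|a_{m-2}\|\,|a_{m-1}|_H|a_m|_H .
\end{equation}
Let $g_m$ and $q_m$ be the $m$-th derivatives of $g$ and $q$ in a direction $a$. Put $\Lambda=\lambda L^3$. We claim that, for $1\le m\le4$,
\begin{equation}\label{eq:der}
|g_m|_H\le CL^{1/2}\Lambda^{(m-1)/2}\|a\|^m,\qquad \|g_m\|\le CL^{-1}\Lambda^{m/2}\|a\|^m .
\end{equation}
For $m=1$, we have $q_1=Hg_1$ and $g_1+\lambda\Sh q_1=a$. Hence
\begin{equation}\label{eq:energy}
|g_1|_H^2+\lambda q_1'\Sh q_1=q_1'a\le|g_1|_H|a|_H .
\end{equation}
This gives $|g_1|_H\le|a|_H$ and, since $\Sh_{jj}\le2$, $\|\lambda\Sh q_1\|\le\sqrt\lambda|a|_H$.

For $m\ge2$, the derivative $g_m$ solves
\begin{equation}\label{eq:lin}
x+\lambda\Sh(Hx+B)=0,
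\end{equation}
where $B$ is a sum of terms $\nabla^{l+1}\Psi[g_{m_1},\dots,g_{m_l},\cdot]$ with $l\ge2$ and $\sum m_i=m$. Suppose $|B'd|\le\beta|d|_H$ for all $d$. Multiplying \eqref{eq:lin} by $Hx+B$ shows, as in \eqref{eq:energy}, that
\begin{equation}\label{eq:solve}
|x|_H\le\beta,\qquad\|x\|\le\sqrt\lambda\,\beta .
\end{equation}
By \eqref{eq:cum} and induction we may take $\beta=CL^{1/2}\Lambda^{(m-1)/2}\|a\|^m$. This proves \eqref{eq:der}.

\paragraph{A contraction} Define $z(\xi)=\lambda\Sigma^{1/2}q(\mu+\Sigma^{1/2}\xi)$. Since $|q_1|_1\le\sqrt L|g_1|_H$, Assumption \ref{ass:est}(iv) gives $\lambda|q_1'(\Sh-\Sigma)q_1|\le|g_1|_H^2$. So \eqref{eq:energy} implies $\lambda q_1'\Sigma q_1\le q_1'a$. For $a=\Sigma^{1/2}d$ this reads $|\nabla z\,d|^2\le d'\nabla z\,d$. Hence $z$ is $1$-Lipschitz.

For the same $a$, each of the three terms in $g_1=a-\lambda\Sigma q_1-\lambda(\Sh-\Sigma)q_1$ has maximum norm at most $|d|$. Consequently, at any base point and for any centered random direction with covariance $\Sigma$,
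\begin{equation}\label{eq:var}
\E g_{1,j}^2\le9\qquad\text{for all }j.
\end{equation}

\paragraph{The Gaussian case} Replace $(\Gn u,\Gn v)$ by independent $U\sim N(0,\Sigma^u)$ and $V=\Sigma^{1/2}\xi$. Call the resulting error $\mathcal E_G$. The absolute entries of $\nabla^2F$ sum to at most $2L$, so Gaussian interpolation gives
\begin{equation}\label{eq:psi}
\big|t\Psi(x)-\E\|U+V+tx\|\big|\le C\qquad\text{for all }x .
\end{equation}
By convexity, \eqref{eq:foc} and Assumption \ref{ass:est}(iii)--(iv),
\begin{equation}\label{eq:basic}
\Psi(V)\ge\Psi(g)-q'\mu+\lambda q'\Sh q\ge\Psi(g)+|z|^2/(2\lambda)-2 .
\end{equation}
We draw two conclusions. First, $\Psi(g)\ge\Psi(0)\ge\Psi(V)-\|V\|$, so
\[
\E|z|^2\le2\lambda(\sqrt{2L}+2)\le9\lambda L\le k^{1-\epsilon}/2 .
\]
Second, Jensen's inequality gives $\Psi(\E g)\le\E\Psi(V)+2$. By \eqref{eq:psi} and symmetry,
\[
\E\|U+V-t\E g\|\le\sqrt{1+t^2}\,w+C .
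\]
Now $\lambda\Sh q$ is within $1$ of $\Sigma^{1/2}z$ in maximum norm. Up to an error of norm at most $2$,
\begin{equation}\label{eq:split}
\mathcal E_G=(1-h)(U+V-t\E g)+h\{U+\Sigma^{1/2}(z-\E z)\}.
\end{equation}
Apply Lemma \ref{lem:key} to $z$ and $N(x)=\E\|U+\Sigma^{1/2}x\|$. This function is convex and $1$-Lipschitz. It satisfies $N(ax)\le aN(x)$ for $a\ge1$, because $U$ is distributed as $U/a$ plus independent centered noise. Since $(1-h)\sqrt{1+t^2}\le1-h+h^2$, the expected norm of the right side of \eqref{eq:split} is at most
\[
(1-h+h^2)w+h(1-\eta)w+C=(1-\eta^2/4)w+C .
\]
That norm is a $1$-Lipschitz function of the standard Gaussian vector generating $(U,V)$. Hence
\begin{equation}\label{eq:gauss}
\PP(\|\mathcal E_G\|>(1-\eta^2/4)w+C+x)\le e^{-x^2/2}.
\end{equation}

\paragraph{Replacing the data by Gaussians} Fix $y_0$. Let $\chi:\RR\to[0,1]$ vanish below $y_0+1$, equal one above $y_0+2$, and have its first four derivatives bounded by $C$. We show that
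\begin{equation}\label{eq:lind}
|\E\chi(F(\mathcal E))-\E\chi(F(\mathcal E_G))|\le C\zeta .
\end{equation}
This gives $\PP(\|\mathcal E\|>y_0+2)\le\PP(\|\mathcal E_G\|>y_0)+C\zeta$, and the theorem follows from \eqref{eq:gauss}.

Replace the $n$ summands one at a time \citep{chat}. Conditional on the other summands, we must compare the expectations of $\varphi(n^{-1/2})$, where
\[
\varphi(\tau)=\chi(F(e(\tau))),\qquad e(\tau)=x_0+\tau(u+v)-hg(y+\tau v),
\]
under two laws for $(u,v)$. These are the true law and $N(0,\Sigma^u)\otimes N(0,\Sigma)$. Under both, $S=\|u\|+\|v\|$ satisfies $\E S^4\le Cb^4L^2$. By \eqref{eq:der}, the derivatives $e_m$ of $e$ satisfy $\|e_m\|\le CL^{-1}\Lambda^{m/2}S^m$. We expand $\varphi$ at $0$ and treat each order in turn.

\emph{First order.} The derivative has mean zero under both laws.

\emph{Second order.} Only the terms bilinear in $(u,v)$ have different means. They are combinations of $u_j(v_l-hg_{1,l})$ with coefficients of total absolute value at most $CL$. By \eqref{eq:der}, the linear form $v\mapsto g_{1,l}$ has $\ell_1$ norm at most $C\sqrt{\lambda L}$. By Assumption \ref{ass:est}(iii), the $n$ replacements contribute at most $CL\sqrt{\lambda L}\,br/\sqrt n\le C\zeta$.

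\emph{Third order.} Consider any term of $\varphi'''(0)$ other than $\chi'\,\nabla F[e_3]$. It contains a factor $e_1$. It is bounded by $C\Lambda S^2$ times a weighted average of the $|e_{1,j}|$, with weights that do not depend on $(u,v)$. By \eqref{eq:var} and Cauchy--Schwarz, its mean is at most $C\Lambda b^2L$.

It remains to bound $\E|g_{3,j}|$. Let $d'$ be row $j$ of $(I+\lambda\Sh H)^{-1}\lambda\Sh$, which does not depend on $(u,v)$. The solution of \eqref{eq:lin} has $x_j=-d'B$. Taking $B=Hd$ in \eqref{eq:solve} gives $|d|_H^2\le\lambda$. Taking the $B$ that belongs to $m=3$ gives
\[
-g_{3,j}=\nabla^4\Psi[g_1,g_1,g_1,d]+3\nabla^3\Psi[g_1,g_2,d].
\]
Put $\Xi=tL\langle\bar g_1^{\,2}\bar d^{\,2}\rangle$. The cumulant formula, Cauchy--Schwarz and \eqref{eq:der} yield
\[
|g_{3,j}|\le C\big(L^2\|g_1\|\,|g_1|_H+L|g_2|_H\big)\Xi^{1/2}\le C\Lambda S^2(\Xi/\lambda)^{1/2}.
\]
For fixed $(G^*,I)$, the variable $\bar g_1$ is a combination of the coordinates of $g_1$ with coefficients of $\ell_1$ norm at most $2$. So \eqref{eq:var} gives $\E\Xi\le36|d|_H^2\le36\lambda$. Thus $\E|\varphi'''(0)|\le C\Lambda b^2L$, and the $n$ replacements contribute at most $C\Lambda b^2L/\sqrt n=C\zeta$.

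\emph{Remainder.} For all $\tau$, $|\varphi^{(4)}(\tau)|\le C\Lambda^2S^4$. The total contribution is at most $C\zeta^2$.

This proves \eqref{eq:lind}. \qed

\subsection{Proof of Theorem \ref{thm:cont}}\label{app:cont}

\paragraph{Lower bound} Take the prior $\mu\sim N(0,\tau^2\Pi)$, with $\operatorname{rank}\Pi\le k$ and $\tau^2=r^2/(4k)$. It gives the ball probability at least $3/4$, so a valid band has average coverage at least $1/4$. The posterior is Gaussian with covariance $(1+\tau^{-2})^{-1}\Pi$. Anderson's inequality, applied to finite subsets of $\U$, and concentration give the bound as in Appendix \ref{app:main}.

\paragraph{Upper bound} The use of a nearest-point map was suggested by the projection in convex order of \citet{gj}, although their theorem is not needed.

The function $y\mapsto\E\|\xi+ty\|_\U$ is $1$-Lipschitz, with Gaussian mean $\sqrt{1+t^2}\,w$. So $\PP(\xi\in K)\ge1/2$, and concentration gives $\E\operatorname{dist}(\xi,K)\le2$. Hence $d(\mu)=\E\operatorname{dist}(V,K)\le|\mu|+2$.

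The map $f(y)=y-g(y)$ is $1$-Lipschitz, and $\E|f(V)|^2\le d(\mu)^2+1$. We have
\[
V-hg(V)-\mu=(1-h)(\xi-t\E g(V))+h(f(V)-\E f(V)).
\]
Moreover $\E g(V)\in K$, since $K$ is closed and convex.

Suppose $d(\mu)\le r+2+2x$. Then Lemma \ref{lem:key} applies to $\xi\mapsto f(\mu+\xi)$ with $N=\|\cdot\|_\U$. The expected norm of the error is at most $(1-h+h^2)w+h(1-\eta)w+7=(1-\eta^2/4)w+7$. The error is $1$-Lipschitz in $\xi$, so the short band fails with probability at most $e^{-x^2/2}$. This proves (i), and a union bound gives the coverage in (ii) for these $\mu$.

If instead $d(\mu)>r+2+2x$, concentration of $\operatorname{dist}(V,K)$ shows that the short band is reported with probability at most $e^{-x^2/2}$. The coverage bound again follows. The last claim in (ii) follows from the same concentration, because $d(\mu)\le r+2$ on the ball. \qed

\section{Auxiliary Results}

\begin{lemma}[Standard Gaussian inequalities]\label{lem:facts}
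\leavevmode
\begin{enumerate}[(i)]
\item (Concentration) If $\varphi$ is $1$-Lipschitz, then $\E e^{a(\varphi(\xi)-\E\varphi(\xi))}\le e^{a^2/2}$ for all $a$. In particular, $\Var\varphi(\xi)\le1$, and each tail at distance $x$ from the mean has probability at most $e^{-x^2/2}$.
\item (Anderson) For a centered Gaussian vector $G$, $\PP(\|G-a\|\le x)\le\PP(\|G\|\le x)$ for all $a$ and $x$.
\item (Sudakov--Fernique) If centered Gaussian vectors satisfy $\E(\tilde G_i-\tilde G_j)^2\le\E(G_i-G_j)^2$ for all $i,j$, then $\E\max_j\tilde G_j\le\E\max_jG_j$.
\item (Gross and Talagrand) If $\nu_0=N(m,I/\kappa)$ with $\kappa\ge1$, then the quadratic Wasserstein distance satisfies $W_2^2(\nu,\nu_0)\le\int|\nabla\log(d\nu/d\nu_0)|^2d\nu$.
\end{enumerate}
\end{lemma}

In the next two lemmas, $(\xi_1,\xi_2)$ are jointly Gaussian standard vectors with $\E\xi_1\xi_2'=\rho I$, where $0<\rho<1$. For a bounded random matrix $A\succeq0$, put $\operatorname{Ent}(A)=\E\tr A\log A-\tr(\E A)\log\E A$.

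\begin{lemma}[Contraction of matrix entropy]\label{lem:ent}
If $A=A(\xi_1)$, then $\operatorname{Ent}(\E[A\mid\xi_2])\le\rho^2\operatorname{Ent}(A)$.
\end{lemma}
\begin{proof}
This is the Bakry--\'Emery argument \citep{bgl} applied to matrix entropy \citep{ct}. We include it for completeness. By approximation, assume that $A$ is smooth, uniformly positive definite and has bounded derivatives. The form
\[
Q(A,B)=\int_0^\infty\tr B(A+x)^{-1}B(A+x)^{-1}dx
\]
is jointly convex \citep{lieb}. Let $\mathcal I(A)=\sum_i\E Q(A,\partial_iA)$, and let $T_s$ be the Ornstein--Uhlenbeck semigroup. Integration by parts gives $\operatorname{Ent}(A)=\int_0^\infty\mathcal I(T_xA)\,dx$. Since $\partial_iT_s=e^{-s}T_s\partial_i$, convexity gives $\mathcal I(T_sA)\le e^{-2s}\mathcal I(A)$. Apply this to each $T_xA$, integrate over $x$, and set $e^{-s}=\rho$.
\end{proof}

\begin{lemma}[Predictable directions lie in a fixed subspace]\label{lem:loc}
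Let $k\ge2$ be an integer and $\epsilon\in(0,1]$. Suppose $M=M(\xi_2)$ satisfies $0\preceq M\preceq I$ and $\E\tr M\le k^{1-\epsilon}$. Let $\Pi$ project on the leading $k$ eigenvectors of $\E M$, and let $\Pi^\perp=I-\Pi$. Then
\[
\E\big\|\Pi^\perp\E[M\mid\xi_1]\Pi^\perp\big\|_\op\le\frac{8\rho^2}{\epsilon}+\frac{24}{\epsilon\log k}.
\]
\end{lemma}
\begin{proof}
Assume $\Pi^\perp\ne0$. For $l\ge0$, put $k_l=k^{2^l}$ and $a_l=k_l^{-\epsilon/2}$. Let $\Pi_l$ project on the eigenvectors of $\E M$ whose ranks lie in $(k_l,k_l^2]$. The $i$-th eigenvalue is at most $k^{1-\epsilon}/i$, so $\E\Pi_lM\Pi_l\preceq a_l^2I$. Let $Q_l(\xi_2)$ project on the eigenvectors of $\Pi_lM\Pi_l$ with eigenvalue above $a_l$. Then $Q_l\preceq\Pi_lM\Pi_l/a_l$, and so $\E Q_l\preceq a_lI$.

Choose measurably a leading unit eigenvector $y=y(\xi_1)$ of $\Pi^\perp\E[M\mid\xi_1]\Pi^\perp$ in the range of $\Pi^\perp$. The quantity to be bounded is $\E y'My$. Put $y_l=\Pi_ly$ and $\pi_l=\E|y_l|^2$, so that $\sum_l\pi_l=1$. The vectors $Q_ly_l$ are orthogonal, and $|M^{1/2}(y_l-Q_ly_l)|\le\sqrt{a_l}|y_l|$. Therefore
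\begin{equation}\label{eq:blocks}
y'My\le2\sum_l|Q_ly_l|^2+2\sum_la_l .
\end{equation}

Fix $l$. Put $S=\E[y_ly_l'\mid\xi_2]$, $S_0=\E S$ and $\beta=\log(1/a_l)$. The inequalities of Klein and Golden--Thompson give
\[
\beta\tr SQ_l\le\tr S(\log S-\log S_0)-\tr S+\tr S_0e^{\beta Q_l}.
\]
(For singular $S_0$, take a limit. The range of $S$ lies in that of $S_0$ almost surely.) Now take expectations, and use $e^{\beta Q_l}=I+(a_l^{-1}-1)Q_l$ and Lemma \ref{lem:ent}:
\[
\beta\,\E|Q_ly_l|^2\le\rho^2\operatorname{Ent}(y_ly_l')+\pi_l .
\]
Since $|y_l|\le1$ and $S_0$ has trace $\pi_l$ and rank at most $k_l^2$,
\[
\operatorname{Ent}(y_ly_l')\le-\tr S_0\log S_0\le\pi_l\log(k_l^2/\pi_l)\le2\pi_l\log k_l+1 .
\]
Thus $\E|Q_ly_l|^2\le4\rho^2\pi_l/\epsilon+4/(\epsilon\log k_l)$. Also $a_l\le1/\beta=2/(\epsilon\log k_l)$. Substitute these bounds in \eqref{eq:blocks}, and use $\sum_l1/\log k_l=2/\log k$.
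\end{proof}

\begin{lemma}[Contractions with small variance lose width]\label{lem:key}
Let $N:\RR^d\to[0,\infty)$ be convex and $1$-Lipschitz, with $N(ax)\le aN(x)$ for $a\ge1$. Put $w=\E N(\xi)$. Let $k,\delta,\epsilon,\eta$ satisfy the numerical relations in \eqref{eq:gap}, and suppose $\E N(\Pi\xi)\le(1-\delta)w+2$ for all projections $\Pi$ of rank at most $k$. If $f:\RR^d\to\RR^d$ is $1$-Lipschitz and $\E|f(\xi)-\E f(\xi)|^2\le k^{1-\epsilon}/2$, then
\[
\E N(f(\xi)-\E f(\xi))\le(1-\eta)w+7 .
\]
\end{lemma}
\begin{proof}
We start from Maurey's Brownian representation \citep[see][]{pisier}, which by itself gives the bound $w$. Let $B$ be a standard Brownian motion with filtration $\mathcal F_x$. The Clark--Ocone formula gives
\[
D:=f(B_1)-\E f(B_1)=\int_0^1J_x\,dB_x,\qquad J_x=\E[\nabla f(B_1)\mid\mathcal F_x],\qquad J_xJ_x'\preceq I .
\]
The function $x\mapsto\E\tr J_xJ_x'$ is nondecreasing and integrates to $\E|D|^2$. So $M=J_{1/2}J_{1/2}'$, which is a function of $B_{1/2}$, satisfies $\E\tr M\le k^{1-\epsilon}$. For $x\le1/2$, Jensen's inequality gives $J_xJ_x'\preceq M_x:=\E[M\mid\mathcal F_x]$.

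Set $s=\epsilon\delta^2/2304$ and $\omega=\delta/6$. Lemma \ref{lem:loc}, with $\rho^2=2s$, provides a nonrandom $\Pi$ of rank at most $k$ such that $\E\|\Pi^\perp M_s\Pi^\perp\|_\op\le\omega^2/2$. Let $\tau$ be the first time that the continuous submartingale $\|\Pi^\perp M_x\Pi^\perp\|_\op$ is at least $\omega^2$. By Doob's inequality, $A=\{\tau>s\}$ has probability at least $1/2$. For $x<\tau\wedge s$ and any vector $y$,
\[
y'M_xy\le(|\Pi y|+\omega|\Pi^\perp y|)^2\le|\Pi y|^2+2\omega|y|^2 .
\]

Let $\tilde D$ be the stochastic integral defining $D$ with the interval $(\tau\wedge s,s]$ removed. It equals $D$ on $A$. Its quadratic variation matrix is always at most
\[
\Gamma=(1-s+2s\omega)I+s\Pi .
\]
Add to $\tilde D$ a conditionally centered Gaussian vector whose covariance is $\Gamma$ minus that quadratic variation. The exponential martingale shows that the sum is $N(0,\Gamma)$. By Jensen's inequality, $\E\varphi(\tilde D)\le\E\varphi(\Gamma^{1/2}\xi)$ for every convex $\varphi$.

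Write $\Gamma^{1/2}=\sqrt{1+2s\omega}\,\{(1-\kappa)I+\kappa\Pi\}$, where $s/3\le\kappa\le s$. The assumptions on $N$ give
\[
\E N(\Gamma^{1/2}\xi)\le(1+s\omega)\{(1-\kappa\delta)w+2\kappa\}\le(1-s\delta/6)w+1=:\tilde w .
\]
Taking $\varphi=(N-\tilde w)_+$ and using concentration gives $\E(N(\tilde D)-\tilde w)_+\le\|\Gamma\|_\op^{1/2}\le2$. Finally, $\Var N(D)\le1$, so
\[
\PP(A)\{\E N(D)-\tilde w\}\le\E|N(D)-\E N(D)|+\E(N(\tilde D)-\tilde w)_+\le3 .
\]
Hence $\E N(D)\le\tilde w+6$. Since $s\delta/6=\eta$, the lemma follows.
\end{proof}

\end{document}
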